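# A Model-Free Switch Attains the Optimal Transient Exponent Against Hijacked Controllers with Unlimited Authority

Claude

*Autonomous unpublished manuscript*

## Abstract

Redundant controllers that are repeatedly re-initialized can protect a cyber-physical system (CPS) against hijacking. Existing guarantees for this defense cap the command that a hijacked controller can issue, yet an exponentially unstable plant cannot be stabilized globally through a capped actuator. This paper removes the cap and determines what a trusted switch without a sensor can then achieve. Hijacks may be permanent or correlated across controllers. Together with the anomaly detector's outputs, they are independent and identically distributed from one re-initialization to the next, with a law from a known finite family. For each $r\in(1,2]$, finitely many concave programs define a rate $\Gamma_r$. For globally Lipschitz, exponentially stabilizable plants whose squared state grows at a rate below $\Gamma_r$, a switch that contains no plant model keeps the second moment below $C(1+|x_0|^2)^r$. For linear plants with a bounded nonlinearity and a growth rate above $\Gamma_r$, no defense with a sensorless switch does so, whatever its model knowledge, schedule or computing power. For stabilizable, exponentially unstable plants of the latter kind, under independent hijacks and a bounded number of corrupted software images, this gives the threshold for mean-square boundedness, apart from the case of equality, and the optimal exponent $r$. If no detector output rules out a hijack, that exponent lies strictly between one and two.

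**Keywords:** Cyber-Physical System; Redundancy; Switching Strategy; Re-Initialization; Byzantine Attack; Fundamental Limit.

## 1 Introduction

The controllers of a cyber-physical system (CPS) are networked computers, and an intruder who takes one over can drive the physical process directly. Restarting a controller from a clean image removes the intruder [1, 2, 12]. Switching among redundant controllers limits the influence of any one of them [7]. Fu, Krishnamurthy and Khorrami [5] combined these defenses with anomaly detection. They derived sufficient conditions for mean-square boundedness, and they regarded matching necessary conditions as out of reach.

The analysis in [5] limits a hijacked command to a level $u_{max}$. If this limit also binds the honest controllers, an exponentially unstable plant cannot be recovered from large states. If it does not, nothing forces the attacker to respect it. The switch then faces a dilemma. It must sometimes apply a very large input, it cannot see the plant, and every controller that asks for that input may be lying.

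This paper resolves the dilemma. Consider a stabilizable linear plant whose rightmost eigenvalue has real part $\alpha>0$. There are $n$ controllers, with re-initialization time $t_r$ and authentication time $t_c$. Up to $m$ of them are permanently corrupted. After each restart, each of the others is hijacked before it can report, independently, with probability $p\in(0,1/2)$. We prove that mean-square boundedness is achievable if

$$(n-2m)\ln\frac{1}{2\sqrt{p(1-p)}}>2\alpha(t_r+t_c),$$

and that no defense with a sensorless switch achieves it under the reverse strict inequality. In the first case, the infimum of the exponents $r$ for which one can guarantee $\sup_t\mathbb E|x(t)|^2\le C(1+|x_0|^2)^r$ is the root in $(1,2)$ of

$$(n-2m)\ln\frac{1}{p^{1/r}(1-p)^{1-1/r}+p^{1-1/r}(1-p)^{1/r}}=2\alpha(t_r+t_c).$$

Thus a bound linear in $|x_0|^2$, such as the Lyapunov estimates of [5] give against a capped attacker, is impossible for every $n$.

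The switch that approaches this exponent does not estimate the state and contains no plant model. The controllers propose input plans and approve one another's proposals. The switch weighs the size of each plan against the improbability that everyone who withheld approval was hijacked. Apart from the chosen plan, it carries one number from each election to the next. The same rule works for nonlinear plants and for arbitrarily correlated hijacks.

The closest earlier limits concern other problems. Packet-loss thresholds [14] treat failures that are visible. Sahai and Mitter [13] tie moment stabilization over a noisy channel to the channel's anytime reliability, with a trusted encoder and a decoder designed for the plant. Ren, Yan and Mo [11] obtain $n-2m$ times a Chernoff information as the limit for testing a fixed binary hypothesis with Byzantine sensors. Here the hypotheses are proposed by the untrusted parties, and a wrong decision changes the plant and enlarges the next one. Supervisory switching [7, 8, 16] and audited voting among controllers [9] rely on plant measurements, which our switch does not have.

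Several tools are borrowed. Buffered input plans come from packetized predictive control [10], and an adaptive scale variable from zooming quantizers [4]. Our evidence function is an e-value [17], built by a skewed version of the convex testing construction in [6]. The lower bound uses the standard change of measure from hypothesis testing [3].

The contributions are 1) an election rule that attains exponent $r$ for nonlinear plants with growth rate below $\Gamma_r$, 2) a matching impossibility theorem for all sensorless defenses of linear plants with bounded nonlinearities, and 3) a closed form for $\Gamma_r$ that covers anomaly detection and corrupted images. Sec. 2 gives the models and Sec. 3 the strategy. Sec. 4 proves the theorems, Sec. 5 evaluates them on examples, and Sec. 6 concludes.

## 2 Plant, Attack, and Defense Models

### 2.1 The Plant Dynamics and Their Assumptions

The plant is

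$$\dot x=f(x,u,w),\qquad x(0)=x_0,\qquad |w(t)|\le w_{max},\tag{1}$$

with $f$ continuous. Inputs are measurable and locally bounded, and are otherwise unconstrained. Write $\varphi(t;z,u,w)$ for the solution from $z$, and $\|u\|$ for the supremum of $|u|$ over the interval concerned. The positive results use constants $\kappa,\lambda,\gamma>0$ and $c\ge1$ with the following properties.

**Assumption 1.** $|f(x,u,w)-f(x',u,w')|\le\kappa(|x-x'|+|w-w'|)$ for all admissible arguments.

**Assumption 2.** For each $z$ there is an input $\pi_z$ with $\|\pi_z\|^2\le c|z|^2$ and $|\varphi(t;z,\pi_z,0)|^2\le ce^{-\lambda t}|z|^2$ for all $t\ge0$.

**Assumption 3.** $|\varphi(t;z,u,w)|^2\le ce^{\gamma t}(|z|^2+\|u\|^2+w_{max}^2)$ for all $t\ge0$, $z$, $u$ and admissible $w$.

**Remark 2.1.** Suppose the two Lyapunov assumptions of [5] hold for all inputs, with $V$ bounded above and below by positive multiples of $|x|^2$. Suppose also that their control law and their gains $\gamma_u,\mu_2$ are bounded by linear functions. Young's and Grönwall's inequalities then give Assumptions 2 and 3 for every $\gamma>\max\{\overline\gamma_1,0\}$, in their notation. We do not need a common Lyapunov function for the two properties.

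**Example 1 (semilinear plants).** Let

$$\dot x=Ax+Bu+F(x,w),\tag{2}$$

where $F$ is Lipschitz and $|F|\le F_{max}$. Let $\alpha$ be the largest real part of an eigenvalue of $A$. If $(A,B)$ is stabilizable and $\alpha\ge0$, regard $F$ as the disturbance of a linear plant. That plant satisfies Assumptions 1–3 for every $\gamma>2\alpha$. Our guarantee holds simultaneously for all disturbance signals, so it applies to (2).

### 2.2 The Adversary and Hijack Model

**Sessions**: Each controller $i\in[n]=\{1,\dots,n\}$ runs a sequence of sessions, separated by re-initializations of length at least $t_r$. A session starts with an authentication of length $t_c>0$. Only afterwards can it read the state and exchange messages. Put $\tau=t_r+t_c$.

**Ability**: Let $H_j\subseteq[n]$ be the set of controllers whose $j$th session is hijacked by the end of its authentication. This includes the zero-time hijacks and corrupted images of [5]. The attacker fully controls these sessions, and the others are called honest. The attacker knows the plant, the state, the applied input, the sets $H_j$ and the detector outputs. It also chooses $w$.

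**Hijack Statistics**: The anomaly detector produces an output $Y_j$, in a finite set, about the $j$th sessions. The switch receives it as soon as one of these sessions is authenticated. Like the detection time in [5], this output is exogenous: it does not depend on the state or on the commands.

**Assumption 4.** The pairs $(H_j,Y_j)$, $j\ge1$, are independent with a common law $\mu$. The defender knows only that $\mu$ belongs to a given finite set $\mathcal M$. Let $K=|\mathcal M|$.

No independence across controllers is assumed. A session could also be hijacked later in its life, but this affects none of our results. Our strategy ends each session after one exchange, and our lower bound makes no use of late hijacks.

**Example 2 (independent model).** Each session of a sound controller independently draws a hijack status and a detector output. Output $y$ has probability $o_y>0$, and

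$$p_y=\min\{\mathbb P(\text{hijacked}\mid y),\,1/2\}.$$

An unknown set of at most $m$ controllers have corrupted images. All their sessions are hijacked, and their detector outputs are drawn independently from the same law $(o_y)$. The set $\mathcal M$ contains one law for each possible corrupted set. Missed detections, false alarms and graded alarms are all covered.

### 2.3 The Defender and the Resiliency Rate

**Ability**: A *defense* consists of programs for the controllers and for a trusted switch. The switch schedules the sessions and generates $u$. It has no sensor, so it learns about $x$ only through the sessions. The programs are causal, produce a locally bounded input, and do not know $x_0$ in advance. They may use the plant model, randomness, cryptography, checkpoints, and unlimited memory and communication.

**Goal**: A defense is *mean-square bounded* if $\sup_t\mathbb E|x(t)|^2<\infty$ for every $x_0$, every $\mu\in\mathcal M$ and every attack. It has *order $r$* if one constant $C$ gives, in all these cases,

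$$\sup_{t\ge0}\mathbb E|x(t)|^2\le C(1+|x_0|^2)^r.\tag{3}$$

**Resiliency Rate**: Draw $(H,Y)$ from $\mu$, and then choose a set $D\subseteq H$ of liars by any randomized rule. The possible laws of $(D,Y)$ form a compact convex set $\mathcal P(\mu)$. For $r\in(1,2]$, put $s=1-1/r\in(0,1/2]$ and define

$$Z_r=\max_{\mu,\nu\in\mathcal M}\ \max_{P\in\mathcal P(\mu),\,Q\in\mathcal P(\nu)}\ \sum_{D,y}P(D,y)^{s}\,Q(D^c,y)^{1-s},\qquad \Gamma_r=\frac1\tau\ln\frac1{Z_r}.\tag{4}$$

Here $D^c=[n]\setminus D$, and $\Gamma_r=\infty$ if $Z_r=0$. Each inner maximization is a finite-dimensional concave program. It measures how easily the situation in which $D$ lies is confused with the situation in which $D^c$ lies.

## 3 The Proposed Switching Strategy

Fix $r\in(1,2]$, a number $Z>Z_r$ and an integer $N$. The controllers run in rounds. In round $j$ they are all re-initialized and authenticated. At time $j\tau$ they each make one exchange with the switch, in the order $1,\dots,n$, and their sessions end. Exchanges are treated as instantaneous. A *block* consists of $N$ rounds and lasts $\Delta=N\tau$.

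**Evidence**: Number the rounds of a block $1,\dots,N$. A *pattern* is a sequence $\mathbf D=(D_1,\dots,D_N)$ of subsets of $[n]$, that is, a set of sessions of the block. Let $\mathbf H$ be the pattern of hijacked sessions. The following function measures the evidence against the claim that all sessions in $\mathbf D$ were hijacked.

**Lemma 1.** *There is a function $\mathcal E(\mathbf D)\ge1$, which also depends on the block's detector outputs, such that:*

*(a) $\mathcal E$ is nondecreasing under inclusion of patterns;*

*(b) $\mathbb E\,\mathcal E(\mathbf H)\le 2K+1$ under every $\mu\in\mathcal M$;*

*(c) if $D_j\cup D_j'=[n]$ for all $j$, then $\mathcal E(\mathbf D)^s\,\mathcal E(\mathbf D')^{1-s}\ge Z^{-N}$.*

**Proof:** Fix $\mu,\nu\in\mathcal M$. For a real function $\theta(D,y)$ and $(P,Q)\in\mathcal P(\mu)\times\mathcal P(\nu)$, let

$$W(\theta;P,Q)=\sum_{D,y}\Big[sP(D,y)e^{(1-s)\theta(D,y)}+(1-s)Q(D^c,y)e^{-s\theta(D,y)}\Big].$$

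For $p,q\ge0$, the infimum over real $t$ of $spe^{(1-s)t}+(1-s)qe^{-st}$ is $p^sq^{1-s}$. Hence $\inf_\theta W\le Z_r$ for each $(P,Q)$.

The function $W$ is continuous, convex in $\theta$, and linear in $(P,Q)$, which ranges over a compact convex set. Under these conditions Sion's minimax theorem [15] gives $\inf_\theta\max_{P,Q}W=\max_{P,Q}\inf_\theta W$. Choose $\theta$ with $\max_{P,Q}W<Z$. This maximum equals $sa_1+(1-s)a_2$, where

$$a_1=\mathbb E_\mu\max_{D\subseteq H}e^{(1-s)\theta(D,Y)},\qquad a_2=\mathbb E_\nu\max_{D\subseteq H}e^{-s\theta(D^c,Y)}.$$

Define

$$g_{\mu\nu}(H,y)=\frac1{a_1}\max_{D\subseteq H}e^{(1-s)\theta(D,y)},\qquad g'_{\mu\nu}(H,y)=\frac1{a_2}\max_{D\subseteq H}e^{-s\theta(D^c,y)}.$$

Both functions are positive and nondecreasing in $H$. They have mean one under $\mu$ and $\nu$, respectively. If $D\cup D'=[n]$, then $D^c\subseteq D'$, so $g'_{\mu\nu}(D',y)\ge e^{-s\theta(D,y)}/a_2$. The weighted arithmetic-geometric mean inequality gives

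$$g_{\mu\nu}(D,y)^s\,g'_{\mu\nu}(D',y)^{1-s}\ge a_1^{-s}a_2^{-(1-s)}\ge 1/Z.\tag{5}$$

Now set

$$\mathcal E(\mathbf D)=1+\min_{\mu\in\mathcal M}\sum_{\nu\in\mathcal M}\Big[\prod_{j=1}^Ng_{\mu\nu}(D_j,Y_j)+\prod_{j=1}^Ng'_{\nu\mu}(D_j,Y_j)\Big].$$

Property (a) is immediate. For (b), bound the minimum by its term for the true law. Each of the $2K$ products in that term has mean one, by Assumption 4. For (c), let $\mu$ attain the minimum for $\mathbf D$ and let $\nu$ attain it for $\mathbf D'$. Then $\mathcal E(\mathbf D)\ge\prod_jg_{\mu\nu}(D_j,Y_j)$ and $\mathcal E(\mathbf D')\ge\prod_jg'_{\mu\nu}(D'_j,Y_j)$. Apply (5) in each round. $\square$

**The Switch**: A *proposal* is a pair $(\pi,b)$, where $\pi$ is an input plan on $[0,\Delta]$ and $b\ge\|\pi\|^2$ is its declared size. The switch keeps a register $L>0$ and charges a proposal the price

$$M(L,b)=\max\{L,\ b^r/L^{r-1}\}.\tag{6}$$

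---

**Algorithm 1** Switching Strategy

Set $L_1=1$ and apply $u=0$ on $[0,\Delta)$. For blocks $k=1,2,\dots$:

1. Start a new list of proposals containing only $(0,0)$.
2. Show each session the list and the plan now being applied. The session may add one proposal and approve any proposals on the list, including its own. Ignore malformed messages.
3. At time $k\Delta$, after the last exchange, give each proposal $(\pi,b)$ the score $M(L_k,b)\,\mathcal E(\mathbf D)$. Here $\mathbf D$ consists of all sessions of the block that did not approve it, including those that preceded it.
4. Select a proposal $(\pi_k,b_k)$ of least score $S_k$, and apply $\pi_k$ on $[k\Delta,(k+1)\Delta)$.
5. Set $L_{k+1}=S_k/N$.

---

**The Controllers**: Put

$$\eta=\sqrt c\,e^{-\lambda\Delta/2},\qquad \delta=e^{2\kappa\Delta}w_{max},\qquad d=72c\delta^2.$$

An honest session of block $k$ reads the state. It simulates the current plan with $w=0$ to obtain a prediction $\hat z$ of $x(k\Delta)$. It proposes $(\pi_{\hat z},\|\pi_{\hat z}\|^2+Nd)$, with $\pi_{\hat z}$ from Assumption 2 restricted to $[0,\Delta]$. It approves exactly those proposals $(\pi,b)$ that satisfy

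$$b\ge Nd\qquad\text{and}\qquad|\varphi(\Delta;\hat z,\pi,0)|\le\eta|\hat z|+4\delta.\tag{7}$$

**Implementation**: The controllers need no memory across re-initializations. They may use different control laws, because the switch never compares one plan with another. Each approval costs one nominal simulation. The switch itself uses only $\mathcal M$, $\tau$, $r$, $Z$ and $N$.

## 4 Analysis of the Attacks and Defenses

### 4.1 Performance of Alg. 1

**Theorem 1.** *Let Assumptions 1–4 hold, let $r\in(1,2]$, and suppose $\gamma<\Gamma_r$. Choose $Z$ with $Z_r<Z<e^{-\gamma\tau}$. For every sufficiently large $N$ there is a constant $C$ such that Alg. 1 satisfies*

$$\mathbb E|x(t)|^2\le C\,2^{-t/\Delta}\,(1+|x_0|^2+w_{max}^2)^r+Cw_{max}^2\tag{8}$$

*for all $t$, $x_0$, $\mu\in\mathcal M$ and all attacks. In particular, it has order $r$. The required $N$ depends on the plant only through $c$, $\lambda$ and $\gamma$. The bound holds even if the attacker knows all future hijacks and detector outputs.*

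**Proof:** Put $\varepsilon=2\eta^2=2ce^{-\lambda N\tau}$, $a=e^{\gamma N\tau}$, and

$$\rho=\max\big\{9c^2/N,\ \ 2N\varepsilon^r,\ \ 9c^2N(3caZ^N)^r\big\}.$$

Since $e^{\gamma\tau}Z<1$, we have $\rho\to0$ as $N\to\infty$. Take any $N$ with $(2K+1)\rho\le1/2$. This also forces $\eta\le1$.

For $k\ge1$, let $x_k=x(k\Delta)$, and let $\xi_k=\mathcal E(\mathbf H)$ for the hijacked pattern of block $k$. Define

$$h=(N+1)d,\qquad V_k=\max\{|x_k|^2,h\},\qquad \Phi_k=M(L_k,V_k).$$

Note that $w_{max}^2\le h\le V_k$. We will show that, on every sample path and under every attack,

$$\Phi_{k+1}\le\rho\,\xi_k\Phi_k+2(N+1)^2d.\tag{9}$$

The function $M$ is nondecreasing in $b$, and (6) gives

$$M(L,b)\ge\max\{L,b\},\qquad b\le L^sM(L,b)^{1-s},\qquad M(L,\beta b)\le\beta^rM(L,b)\ \ (\beta\ge1).\tag{10}$$

*Step 1: honest approvals.* By Assumption 1 and Grönwall's inequality, every honest prediction $\hat z$ in block $k$ satisfies

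$$|\hat z-x_k|\le\delta,\qquad|\varphi(\Delta;\hat z,\pi,0)-\varphi(\Delta;x_k,\pi,w)|\le\delta\tag{11}$$

for every plan $\pi$ and every admissible $w$. Indeed, the trajectories being compared start from the same measured state and share their input for a time of at most $2\Delta$.

For two honest predictions $\hat z$ and $\hat z'$, (11) and Assumption 2 give

$$|\varphi(\Delta;\hat z',\pi_{\hat z},0)|\le\eta|\hat z|+2\delta\le\eta|\hat z'|+4\delta.$$

So an honest proposal is approved by its author and by every later honest session. Its declared size is at most

$$c|\hat z|^2+Nd\le2c|x_k|^2+h\le3cV_k.$$

Conversely, suppose the selected proposal has an honest approval. Then (7) and (11) give $|x_{k+1}|\le\eta|x_k|+6\delta$, and hence

$$b_k\ge Nd,\qquad|x_{k+1}|^2\le\varepsilon|x_k|^2+d.\tag{12}$$

*Step 2: the winning score.* If the block has an honest session, consider the proposal of the first one. Every session that did not approve it is hijacked. By Lemma 1(a) and (10), its score is at most $(3c)^r\Phi_k\xi_k$. If the block has no honest session, the proposal $(0,0)$ has score at most $L_k\xi_k\le\Phi_k\xi_k$. In both cases

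$$S_k\le U_k:=9c^2\Phi_k\xi_k.\tag{13}$$

Thus $L_{k+1}=S_k/N\le\rho\,\xi_k\Phi_k$. To prove (9), it remains to bound $V_{k+1}^r/L_{k+1}^{r-1}$.

*Step 3: the winner has an honest approval.* Since $\mathcal E\ge1$, (10) and (12) give $L_{k+1}\ge\max\{L_k/N,d\}$ and $V_{k+1}\le\varepsilon V_k+h$. As $r\le2$,

$$\frac{V_{k+1}^r}{L_{k+1}^{r-1}}\le\frac{2\varepsilon^rV_k^r+2h^r}{L_{k+1}^{r-1}}\le2N\varepsilon^r\Phi_k+2(N+1)^2d.$$

This proves (9) in this case, because $\xi_k\ge1$.

*Step 4: the winner has no honest approval.* Write $S_k=M_*\mathcal E_*$, where $M_*=M(L_k,b_k)$ and $\mathcal E_*$ is the evidence factor in the winner's score. Every session either is hijacked or did not approve the winner. Lemma 1(c), applied in both orders, gives

$$\mathcal E_*^s\,\xi_k^{1-s}\ge Z^{-N},\qquad\xi_k^s\,\mathcal E_*^{1-s}\ge Z^{-N}.$$

By (10), $V_k\le L_k^s\Phi_k^{1-s}\le M_*^s\Phi_k^{1-s}$. The first inequality therefore yields

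$$V_k\le Z^NS_k^s(\Phi_k\xi_k)^{1-s}\le Z^NS_k^sU_k^{1-s}.$$

Similarly, $b_k\le L_k^sM_*^{1-s}\le\Phi_k^sM_*^{1-s}$, and the second inequality yields

$$b_k\le Z^NU_k^sS_k^{1-s}\le Z^NS_k^sU_k^{1-s}.$$

The last step uses (13) and $s\le1/2$. By Assumption 3,

$$V_{k+1}\le3ca\max\{V_k,b_k\}\le3caZ^NS_k^sU_k^{1-s}.$$

Raise this to the power $r$, and use $rs=r-1$, $r(1-s)=1$ and $S_k=NL_{k+1}$. We obtain

$$\frac{V_{k+1}^r}{L_{k+1}^{r-1}}\le(3caZ^N)^rN^{r-1}U_k\le\rho\,\xi_k\Phi_k.$$

This completes the proof of (9).

*Step 5: expectations.* Define

$$\Xi_1=\big(1+h+ca(|x_0|^2+w_{max}^2)\big)^r,\qquad\Xi_{k+1}=\rho\,\xi_k\Xi_k+2(N+1)^2d.$$

Assumption 3 and (9) give $\Phi_k\le\Xi_k$ for all $k$. The variables $\Xi_k$ depend on the pairs $(H_j,Y_j)$ but not on the attacker's actions. Moreover, $\xi_k$ is independent of $\Xi_k$. Lemma 1(b) gives

$$\mathbb E\,\Xi_k\le2^{1-k}\Xi_1+4(N+1)^2d.$$

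For $t\in[k\Delta,(k+1)\Delta]$, use $V_k\le\Phi_k$ and $b_k\le S_k\le N\Phi_{k+1}$ in Assumption 3 to get

$$|x(t)|^2\le ca\,(2\Xi_k+N\Xi_{k+1}).$$

On $[0,\Delta]$, Assumption 3 applies directly. Since $d$ and $h$ are constant multiples of $w_{max}^2$, (8) follows. $\square$

**Remark 4.1.** Step 4 explains why the register is set from the winning score. If a harmful plan wins, the same score that let it through makes the corrective plan cheaper in the next block. The switch never learns whether the plan was harmful. Note also that the decay rate $\lambda$ affects $N$ but not the condition $\gamma<\Gamma_r$.

### 4.2 Limits of Every Defense

Call a pair $(P,Q)$ *symmetric* if the sum in (4), as a function of $s\in(0,1)$, is unchanged by $s\mapsto1-s$. Call $\mathcal M$ *balanced* if a symmetric pair attains $Z_2$.

**Theorem 2.** *Consider a semilinear plant (2) with $\alpha>0$, under Assumption 4.*

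*(a) If $r\in(1,2]$ and $2\alpha>\Gamma_r$, no defense has order $r$.*

*(b) If $\mathcal M$ is balanced and $2\alpha>\Gamma_2$, no defense is mean-square bounded. Every $\mathcal M$ consisting of a single law is balanced.*

*The attacks used have $w=0$ and only forge the state readings inside hijacked sessions.*

**Proof:** *Step 1: two trajectories.* Let $q$ be a unit left eigenvector of $A$ for an eigenvalue with real part $\alpha$. Choose a real vector $x_*$ with $|q^*x_*|\ge2+2F_{max}/\alpha$. For $R\ge1$, let $x^0$ and $x^1$ start from $0$ and $Rx_*$, with the same input and $w=0$. Variation of constants gives

$$|q^*(x^1(t)-x^0(t))|\ge e^{\alpha t}\big(R|q^*x_*|-2F_{max}/\alpha\big)\ge2Re^{\alpha t}.$$

Therefore, whatever the input,

$$\max\{|x^0(t)|,|x^1(t)|\}\ge Re^{\alpha t}.\tag{14}$$

*Step 2: two attacks.* Fix a defense, $P\in\mathcal P(\mu)$ and $Q\in\mathcal P(\nu)$. Write $\tilde Q(D,y)=Q(D^c,y)$.

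In scenario 0, the law is $\mu$ and the true state is $x^0$. The attacker draws sets $D_j\subseteq H_j$ so that the pairs $(D_j,Y_j)$ are independent with law $P$. All sessions run their prescribed programs, but those in $D_j$ read $x^1$, which the attacker computes from the applied input. In scenario 1, the law is $\nu$, the true state is $x^1$, the pairs $(D_j,Y_j)$ have law $Q$, and the sessions in $D_j$ read $x^0$.

Let $T_j$ be the set of controllers whose $j$th session reads $x^1$. The pair $(T_j,Y_j)$ has law $P$ in scenario 0 and law $\tilde Q$ in scenario 1. Given these pairs and the defense's random seed, the two scenarios run the same programs on the same data. They therefore produce the same schedule, input and pair $(x^0,x^1)$.

No $(J+1)$th session is authenticated by time $J\tau$, under any schedule. Hence $x^0(J\tau)$ and $x^1(J\tau)$ depend only on the seed and on $\omega=(T_j,Y_j)_{j\le J}$. By (14), for every $\beta>0$,

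$$\mathbb E_0|x(J\tau)|^2+\beta^{-1}\mathbb E_1|x(J\tau)|^2\ge R^2e^{2\alpha J\tau}\sum_\omega\min\{P^{\otimes J}(\omega),\beta^{-1}\tilde Q^{\otimes J}(\omega)\},\tag{15}$$

where $\mathbb E_0$ and $\mathbb E_1$ refer to the two scenarios.

*Step 3: choice of the pair.* Put $\sigma=1/r\ge1/2$, and let $(P,Q)$ attain $Z_r$. Since $\Gamma_r<\infty$, the laws $P$ and $\tilde Q$ have a nonempty common support $\Omega$. On $\Omega$, define

$$\Lambda=\ln(\tilde Q/P),\qquad\psi(t)=\ln\sum_\Omega Pe^{t\Lambda}.$$

The function $\psi$ is smooth and convex, and $\psi(\sigma)=\ln Z_r$.

We may assume $\psi'(\sigma)\ge0$. Otherwise, since $1-\sigma\le\sigma$, convexity gives $\psi(1-\sigma)\ge\psi(\sigma)$ and $\psi'(1-\sigma)<0$. Exchanging $(\mu,P)$ with $(\nu,Q)$ replaces $\psi(t)$ by $\psi(1-t)$. The exchanged pair therefore also attains $Z_r$, and its derivative at $\sigma$ is positive.

*Step 4: change of measure.* Under the probability law $P_*=Pe^{\sigma\Lambda}/Z_r$ on $\Omega$, the variable $\Lambda$ has mean $\psi'(\sigma)$ and a finite variance $v$. Choose

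$$\beta=e^{J\psi'(\sigma)}\ge1,\qquad R^2=\beta^\sigma.$$

For $\omega\in\Omega^J$, put $X=\sum_j\Lambda(\omega_j)-J\psi'(\sigma)$. Then

$$\min\{P^{\otimes J},\beta^{-1}\tilde Q^{\otimes J}\}=P_*^{\otimes J}Z_r^J\beta^{-\sigma}e^{-\sigma X}\min\{1,e^X\}\ge P_*^{\otimes J}Z_r^J\beta^{-\sigma}e^{-|X|}.$$

Under $P_*^{\otimes J}$, the mean of $|X|$ is at most $\sqrt{Jv}$. Jensen's inequality and (15) give

$$\mathbb E_0|x(J\tau)|^2+\beta^{-1}\mathbb E_1|x(J\tau)|^2\ge(e^{2\alpha\tau}Z_r)^Je^{-\sqrt{Jv}}.\tag{16}$$

Since $2\alpha>\Gamma_r$, the right side tends to infinity with $J$. For a defense of order $r$, the left side is at most $C+\beta^{-1}C(2R^2)^r\le5C$, because $R^{2r}=\beta$. This proves (a).

For (b), take $r=2$ and a symmetric maximizing pair. Then $\psi'(1/2)=0$, so $\beta=R=1$ and the two scenarios do not depend on $J$. By (16), the second moment is unbounded in at least one of them.

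Finally, suppose $\mathcal M$ is a single law. At $s=1/2$, the sum in (4) is jointly concave in $(P,Q)$ and invariant under their exchange. Averaging a maximizer with its exchange gives a maximizer with $P=Q$. Such a pair is symmetric, as the substitution $D\mapsto D^c$ shows. $\square$

**Remark 4.2.** By Example 1, Theorems 1 and 2(a) match for every stabilizable semilinear plant with $\alpha>0$ and every $\mathcal M$. Order $r\in(1,2]$ is attainable if $2\alpha<\Gamma_r$ and unattainable if $2\alpha>\Gamma_r$. Giving the switch the model, or allowing adaptive schedules and cryptography, does not move this boundary. In particular, $\Gamma_r$ cannot be replaced by a larger rate in Theorem 1.

### 4.3 Independent Hijacks and Corrupted Images

For the model of Example 2, define

$$z_r=\sum_yo_y\big[p_y^{s}(1-p_y)^{1-s}+p_y^{1-s}(1-p_y)^{s}\big].\tag{17}$$

**Theorem 3.** *The independent model is balanced. It has $Z_r=z_r^{\,n-2m}$ if $n>2m$, and $Z_r=1$ otherwise. Suppose further that every $p_y$ is positive, and consider a semilinear plant with $(A,B)$ stabilizable and $\alpha>0$.*

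*(a) If $(n-2m)\ln(1/z_2)<2\alpha\tau$, no defense is mean-square bounded.*

*(b) If $(n-2m)\ln(1/z_2)>2\alpha\tau$, the equation*

$$(n-2m)\ln(1/z_r)=2\alpha\tau\tag{18}$$

*has a unique root $r^*\in(1,2)$. Alg. 1 attains every order in $(r^*,2]$, and no defense has an order below $r^*$.*

**Proof:** *Lower bound on $Z_r$.* Choose disjoint corrupted sets $G$ and $G'$, each of size at most $m$, whose union has size $\min\{n,2m\}$. Under the law with corrupted set $G$, let $D$ contain all of $G$ and none of $G'$. Let it contain each remaining controller independently, with probability $p_y$ given that controller's output $y$. This is feasible with $D\subseteq H$, because $p_y\le\mathbb P(\text{hijacked}\mid y)$. Call the resulting law $P$, and define $Q$ by exchanging $G$ and $G'$.

The sum in (4) factors over the controllers. Each controller in $G\cup G'$ contributes $1$, and each other controller contributes $z_r$. By (17), the pair is symmetric.

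*Upper bound on $Z_r$.* Hölder's inequality gives $Z_r\le1$, which settles the case $n\le2m$. Let $n>2m$. For any $\mu,\nu\in\mathcal M$, choose a set $I$ of $n-2m$ controllers that are sound under both laws. Suppose first that every $p_y$ is positive, and put

$$\theta(D,y)=\sum_{i\in I}\pm\ln\frac{1-p_{y_i}}{p_{y_i}},$$

with the plus sign exactly when $i\in D$. This function is nondecreasing in $D$, and $\theta(D^c,y)=-\theta(D,y)$. Hölder's inequality and $D\subseteq H$ give

$$\sum P^s\tilde Q^{1-s}=\sum\big(Pe^{(1-s)\theta}\big)^s\big(\tilde Qe^{-s\theta}\big)^{1-s}\le\big(\mathbb E_\mu e^{(1-s)\theta(H,Y)}\big)^s\big(\mathbb E_\nu e^{s\theta(H,Y)}\big)^{1-s}.$$

By independence, each expectation equals $z_r^{|I|}$. If some $p_y$ is zero, replace its logarithm by a positive number and let that number tend to infinity. The bounds agree, so the symmetric pair above is a maximizer and the model is balanced.

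*Consequences.* Part (a) now follows from Theorem 2(b). For (b), the bracket in (17) equals

$$2\sqrt{p_y(1-p_y)}\,\cosh\Big[\Big(\frac1r-\frac12\Big)\ln\frac{1-p_y}{p_y}\Big].$$

The hypothesis implies that $n>2m$ and that some $p_y<1/2$. Hence $z_r$ is continuous and strictly decreasing on $(1,2]$, with limit $1$ as $r\downarrow1$. This gives the unique root $r^*$.

For $r\in(r^*,2]$, apply Theorem 1 and Example 1 with $\gamma\in(2\alpha,\Gamma_r)$. A defense with an order below $r^*$ would also have some order in $(1,r^*)$, contrary to Theorem 2(a). $\square$

**Remark 4.3.** Equation (18) gives each defense component a separate role. Redundancy enters through $n-2m$, re-initialization through $\tau$, and detection through $z_r$. With a perfect detector and hijack probability $p$, (17) gives $z_r=p$ for every $r$. For $m=0$ the condition $2\alpha<\Gamma_r$ then becomes the packet-loss condition $p^ne^{2\alpha\tau}<1$ (compare [14]), and every order above one is attainable under it. The gap between $r^*$ and one is therefore caused by stealth.

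## 5 Examples

The values in this section are evaluations of the formulas above. They do not come from simulations.

### 5.1 Example of a Third-Order System

Consider

$$\dot x_1=\alpha x_1+x_2,\qquad\dot x_2=-x_2+\sin(0.1x_1)w+x_3,\qquad\dot x_3=-x_3+u,$$

with $t_r=1$ s and $t_c=0.01$ s. For $\alpha=0$, this is the first example of [5]. With $m=0$ and any hijack probability below $1/2$, we have $\Gamma_r>0$ for all $r\in(1,2]$. By Theorem 1, one controller then attains every order above one, without a detector and without a cap on the attacker.

Now take $\alpha=1$ and hijack probability $0.1$. The table lists $r^*$ without a detector, and with a detector that flags half of the hijacks and raises no false alarms. A dash means that no defense is mean-square bounded.

| $n-2m$ | $\le2$ | $3$ | $4$ | $6$ | $11$ |
|---|---|---|---|---|---|
| Without detector | – | – | 1.82 | 1.29 | 1.13 |
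| With detector | – | 1.56 | 1.31 | 1.17 | 1.08 |

### 5.2 Example of a Shared Vulnerability

Let $\mathcal M$ be a single law with no detector. Suppose that all $n$ sessions of a round are hijacked together with probability at least $p_0$, where $p_0\le1/2$. In (4), take $P=Q$ with $D=[n]$ with probability $p_0$ and $D=\emptyset$ otherwise. This gives $Z_2\ge2\sqrt{p_0(1-p_0)}$ for every $n$.

For the plant above with $\alpha=1$, the value $p_0=0.005$ gives $Z_2>0.141>e^{-2\alpha\tau}$. By Theorem 2(b), no number of controllers achieves mean-square boundedness.

## 6 Conclusion

When hijacked controllers have unlimited authority and the trusted switch has no sensor, the rates $\Gamma_r$ determine which transient exponents in $(1,2]$ are attainable for stabilizable, exponentially unstable semilinear plants. A model-free election rule attains them. Its guarantee also covers globally Lipschitz, exponentially stabilizable plants with growth rate below $\Gamma_r$. For balanced hijack models, $\Gamma_2$ is the threshold for mean-square boundedness of the semilinear plants.

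The results concern exponents, and the constant in (8) can grow exponentially with the block length. The boundary case $2\alpha=\Gamma_r$ remains open, as do orders above two for unbalanced models and detectors whose outputs depend on the plant trajectory.
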